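# The Price of Computational Efficiency in Bandit Meta-Learning with a Small Set of Optimal Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner faces $N$ bandit tasks, each with $K$ arms and $\tau$ steps. An unknown set of $M$ arms contains an optimal arm of every task. When optimal arms can be tied, finding this set is NP-hard, and known efficient algorithms lose a logarithmic factor against a learner that is given the set. We ask how much must be lost. For $\sigma$-sub-Gaussian noise, we give a polynomial-time algorithm whose limiting regret per task is $(2+o(1))(\sigma\sqrt{M\tau}+M\log(\tau/M))$, so the factor can be removed. For Gaussian tasks with gaps at least $\Delta$, we find the price exactly. Given the set, the optimal regret per task is asymptotically $\frac{\sigma^2}{2\Delta}M\log(\tau/M)$. In polynomial time it is $\kappa M\log(\tau/M)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, where $\kappa$ is the value of a sequential testing problem for one arm. The ratio always exceeds one. It tends to one as $\Delta\to0$ and to infinity as $\sigma\to0$.

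## 1 Introduction

Consider a shop whose audience changes daily. A few items from its catalog suffice to please every audience, but on any given day many other items are just as good. Even with complete records, finding those few items is a hitting set problem. The shop, however, only needs to earn what it would earn with them. We study whether this is easier.

Formally, we use the meta-learning model of Azizi et al. (2022). An adversary fixes mean rewards $r_1,\dots,r_N\in[0,1]^K$. In task $n$, the learner pulls arms $A_{n,1},\dots,A_{n,\tau}$ and observes their means plus noise. The noise variables are independent, centered and $\sigma$-sub-Gaussian, and we take them to be identically distributed for each task and arm. The learner knows $N,\tau,K,M,\sigma$. Its regret is
$$R=\max_{|S|=M}\ \mathbb E\sum_{n=1}^N\sum_{t=1}^{\tau}\Big(\max_{a\in S}r_n(a)-r_n(A_{n,t})\Big).$$
The sequence is *realizable* if some $M$-subset contains an optimal arm of every task. We take $K\ge2$ and $\tau$ even, and write
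$$\theta=\tau/M,\qquad \ell=\log\theta .$$
All $o(1)$ terms refer to $\theta\to\infty$ and are uniform in $K,M,N$.

For realizable tasks whose optimal arms can be identified, Azizi et al. give two algorithms. E-BASS takes time exponential in $M$ and matches, per task, a base algorithm run on the right $M$ arms. G-BASS takes polynomial time but uses up to $M(1+\log N)$ arms. Hitting set is hard to approximate within a logarithmic factor (Feige, 1998), so this loss looks unavoidable. *How much regret does polynomial time really cost?*

### 1.1 Approach: reduction to fractional hitting sets

It is easy to compute a distribution that gives mass about $1/M$ to the optimal arms of each task. The logarithm enters when this distribution is rounded to a set whose members are all examined thoroughly. We instead draw many arms and examine each one briefly.

Suppose that a test recognizes an optimal arm with probability $\pi$. Testing the right $M$ arms fails with probability $1-\pi$. Testing $M$ random draws has the same cost and fails with probability about $e^{-\pi}$. These nearly agree when $\pi$ is small, and noise makes such weak tests economical. We show that the remaining difference is exactly what polynomial time costs.

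### 1.2 Contributions

In Section 3 we remove the logarithmic factor, without assuming realizability or identifiability. For noise in $[-1/2,1/2]$, the leading term of our regret bound is $(1+o(1))N\sqrt{M\tau}$.

Section 4 contains the main result: matching upper and NP-hardness bounds on the leading constant, for every noise level and gap. For example, when $\sigma=\Delta=1/2$, polynomial time multiplies the optimal regret by about $3.12$.

## 2 Reduction to learning a fractional hitting set

Our algorithm uses two procedures, each occupying one task. The procedure $\mathtt{Base}(q)$ plays using a distribution $q$ on arms. The procedure $\mathtt{Trial}(q,a)$ returns a number $W\in[0,1]$ that measures what arm $a$ would add to a sample from $q$.

> **Algorithm 1: F-BASS (fractional bandit subset selection)**
>
> Input: $\varepsilon,p\in(0,1]$. Let $q_1$ be uniform. For $n=1,\dots,N$:
>
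> 1. With probability $1-p$, run $\mathtt{Base}(q_n)$ and set $q_{n+1}=q_n$.
> 2. Otherwise draw an arm $a$ uniformly and let $W=\mathtt{Trial}(q_n,a)$. Multiply $q_n(a)$ by $(1+\varepsilon)^W$ and normalize to get $q_{n+1}$.

Let $u_n(a)$ be the expected output of $\mathtt{Trial}(q_n,a)$ in task $n$, given the past. Let $S^*$ be the best $M$-subset and $a_n^*$ its best arm in task $n$. The following is proved in Appendix A.

**Lemma 2.1.** *With $y=1/((1+\varepsilon)M)$,*
$$\mathbb E\sum_{n=1}^N\big(y\,u_n(a_n^*)-\langle q_n,u_n\rangle\big)\le\frac{K\log K}{\varepsilon p}.$$

### 2.1 Index policies on copies

Both of our base algorithms draw $m$ arms independently from $q$. We call the draws *copies*, and keep separate statistics even for copies of the same arm. Let $Z_j$ be the sum of a copy's first $j$ rewards. Given a cap $\bar c$ and bonuses $b_j$, its index after $j$ pulls is
$$I_0=\bar c,\qquad I_j=\min\{\bar c,\ (Z_j+b_j)/j\}.$$
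The *index policy* pulls the copy with the largest current index, breaking ties toward the earliest draw.

## 3 A general solution without the logarithmic factor

Set
$$\varepsilon=1/\ell,\qquad m=\lceil M(\ell+1)\rceil,\qquad \bar c=1,\qquad b_j=\beta=\frac{\sigma\sqrt\theta}{2\ell}.$$
A *run* follows the index policy for $\tau/2$ steps. Its *level* $C$ is the smallest value taken by the largest index during these steps. If all indices become negative, the run aborts, sets $C=0$ and plays arbitrarily. The *score* of a reward stream is $J=\max\{0,\min_{j<\tau/2}I_j\}$.

$\mathtt{Base}$ makes two independent runs. $\mathtt{Trial}(q,a)$ makes one run, pulls $a$ in the remaining steps to find its score, and returns $(J-C)_+$.

**Theorem 3.1.** *Let $\tau\ge3M$ and $p=\min\{1,\sqrt{mK\ell\log K/N}\}$. On every sequence of tasks, F-BASS satisfies*
$$R\le\big(2+O(1/\ell)\big)\,N\big(\sigma\sqrt{M\tau}+M\ell\big)+O\big(\tau\ell\sqrt{MKN\log K}\big),$$
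*with absolute implied constants.*

The proof is in Appendix B. Since $M\ell\le\sqrt{M\tau}$, the first term is $O(N\sqrt{M\tau})$ for bounded noise. For $M\geq2$, this is the minimax order even when $S^*$ is known.

## 4 Bandit meta-learning under a gap condition

Fix known constants $\sigma>0$ and $\Delta\in(0,1/2]$.

**Assumption 4.1 (Gap).** The sequence is realizable, the noise is $\mathcal N(0,\sigma^2)$, and every suboptimal arm has gap at least $\Delta$.

We start with the benchmark. All proofs for this section are in Appendix C.

**Proposition 4.2.** *Let $\kappa_0=\sigma^2/(2\Delta)$. Under Assumption 4.1, a learner given $S^*$ can achieve $R\le(\kappa_0+o(1))NM\ell$. Every such learner has worst-case regret at least $(\kappa_0-o(1))N(M-1)\ell$.*

When optimal arms can be identified, E-BASS adds $O(\tau\sqrt{MN\log K})$ to the regret bound of its base algorithm on a correct subset (Azizi et al., 2022, Appendix E). Thus $\kappa_0$ is achievable in exponential time with polynomial overhead.

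Call $c$ *efficiently attainable* if there are a polynomial $P$, constants $\alpha,\theta_0>0$, and a learner running in time $\mathrm{poly}(K,\tau,N)$ such that
$$R\le cNM\ell+P(K,\tau)N^{1-\alpha}$$
whenever Assumption 4.1 holds and $\theta\ge\theta_0$. Real numbers are handled to polynomially many bits.

**A problem with one arm.** Under $\mathbb P_\mu$, let $Z_j$ be a random walk with $\mathcal N(\mu,\sigma^2)$ steps. A *test* is a possibly randomized stopping time $T\in\{0,1,\dots,\infty\}$. Think of $\mu$ as an arm's advantage over the incumbent, and of stopping as discarding the arm. Define
$$\operatorname{cost}(T)=\sup_{\Delta\le g\le1-\Delta}g\,\mathbb E_{-g}T,\qquad \operatorname{pow}(T)=\mathbb P_\Delta(T=\infty),$$
$$\kappa=\inf_{T:\ \operatorname{pow}(T)>0}\frac{\operatorname{cost}(T)}{\operatorname{pow}(T)}.$$

**Theorem 4.3.** *Every $c>\kappa$ is efficiently attainable. For large $\theta$, a version of F-BASS has*
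$$R\le cNM\ell+O\big(\tau\sqrt{MKN\log K}\big),$$
*with constants depending only on $c,\sigma,\Delta$.*

For the converse, let $\Phi$ be the standard normal distribution function and put
$$\kappa_1=\Delta\exp\Big(2\sum_{j\ge1}\tfrac1j\,\Phi\big(-\Delta\sqrt j/\sigma\big)\Big).$$

**Theorem 4.4.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(a) No $c<\kappa$ is efficiently attainable, even if $r_n$ is revealed after each task.*

*(b) For any fixed integer $d\ge2$, no $c<\kappa_1$ is efficiently attainable, even if the bound is required only for $\tau\ge K^d$.*

In (a), identification is free. In (b), uniform sampling identifies the optimal arms with error probability $e^{-\Omega(K)}$. In both cases the obstacle is therefore computational. The next result describes the price $\kappa/\kappa_0$.

**Proposition 4.5.** *We have $\kappa_0<\kappa_1$ and*
$$\max\{\kappa_1,\,1-\Delta\}\le\kappa\le\big(\sqrt{\kappa_0}+\sqrt{1+\sigma}\big)^2 .$$
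*If $\Delta=1/2$, then $\kappa=\kappa_1$.*

So the price always exceeds one. It tends to one as $\Delta\to0$ with $\sigma$ fixed, and to infinity as $\sigma\to0$ with $\Delta$ fixed. At $\Delta=1/2$ it equals $1/\nu(1/\sigma)$, where $\nu$ is the overshoot function of sequential analysis (Siegmund, 1985).

**Remark 4.6 (No noise).** If $\sigma=0$, a learner given $S^*$ pays less than $M$ per task. Theorem 4.4(a) still holds, with $1-\Delta$ in place of $\kappa$. Hence the term $M\ell$ in Theorem 3.1 cannot be removed.

## 5 Related work

**Bandit meta-learning.** The closest work is Azizi et al. (2022), whose split into exploration and exploitation tasks we keep. Khodak et al. (2023) obtain $O(\sqrt{M\tau\log K})$ per task for adversarial rewards, when the estimated optima are few or a gap condition holds. We know of no earlier computational lower bound on the regret in this model.

**Subset selection.** Pasteris et al. (2024) draw arms independently from a distribution learned by multiplicative updates, as we do. Their hardness result restricts how many arms the learner selects. Our learner may use any arms, adaptively.

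**Bandits with many optimal arms.** A single task in which a known fraction of arms is optimal is studied by Zhu and Nowak (2020), de Heide et al. (2021), Ji et al. (2026) and the preprint arXiv:2612.40129, which treats the minimax rate. There the sampling distribution is given. Discarding sampled arms quickly appears in Berry et al. (1997) and Bayati et al. (2020). Lee and Oh (2025) use bonuses inversely proportional to the number of pulls.

**Sequential testing.** The constant $\kappa_0$ appears for two arms in Garivier et al. (2016). For two simple hypotheses, the ratio behind $\kappa_1$ is classical (Lorden, 1977). It also governs search among infinitely many sequences (Lai et al., 2011). Our reduction to threshold tests follows Kiefer and Weiss (1957).

**Hardness of covering.** We use the gadget of Feige (1998). Dudycz et al. (2020) and Barman et al. (2021) exploit its Poisson behavior for concave coverage objectives. We apply it to the likelihood ratios generated by an adaptive learner.

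## 6 Discussion and Future Work

Under a gap condition, polynomial time changes the optimal constant from $\kappa_0$ to exactly $\kappa$. Without a gap, it costs at most a constant factor at any fixed positive noise level.

Three points remain open. We do not know the exact price without a gap. The instances in Theorem 4.4(a) may have $K\gg\tau$, and for $\tau\ge K^d$ with $\Delta<1/2$ we only place the threshold in $[\kappa_1,\kappa]$. Finally, we have not optimized the $\sqrt N$ terms.

## A Proofs of Section 2

*Proof of Lemma 2.1.* Start with unnormalized weights equal to one. A trial of arm $a_n$ with output $W_n$ multiplies their sum by at most $1+\varepsilon q_n(a_n)W_n$. Summing over trials gives, for every arm $a$,
$$\log(1+\varepsilon)\sum_{n:\,a_n=a}W_n\le\log K+\varepsilon\sum_nq_n(a_n)W_n .$$
Take expectations and use $\log(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$ to get
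$$\frac1{1+\varepsilon}\,\mathbb E\sum_nu_n(a)\le\mathbb E\sum_n\langle q_n,u_n\rangle+\frac{K\log K}{\varepsilon p}.$$
Average over $a\in S^*$ and use $u_n\ge0$. ∎

We also need two standard estimates.

**Fact A.1.** *Let $Z_j$ have i.i.d. $\sigma$-sub-Gaussian steps with mean $\mu$, and let $\beta\ge0$.*

*(i) If $\mu>0$, then $\mathbb P(\exists j\ge1:Z_j\le-\beta)\le e^{-2\beta\mu/\sigma^2}$.*

*(ii) If the steps are $\mathcal N(-g,\sigma^2)$ with $g>0$, the first time that $Z_j<-\beta$ has mean at most $(\beta+g+\sigma)/g$.*

Part (i) is Ville's inequality for $e^{-2\mu Z_j/\sigma^2}$. Part (ii) follows from Wald's identity, since $X\sim\mathcal N(g,\sigma^2)$ has $\mathbb E[X-s\mid X>s]\le g+\sigma$ for $s\ge0$.

## B Proofs of Section 3

**The level bounds the reward.** Suppose that a copy is pulled $t\ge1$ times before a run ends or aborts. Its index before the last pull was at least $C$, so $Z_{t-1}\ge C(t-1)-\beta$. If the last pull has noise $\eta$, then
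$$Z_t\ge Ct-1-\beta-\sigma\sqrt{2\ell}-(-\eta-\sigma\sqrt{2\ell})_+ .$$
At each step of the run, $(-\eta-\sigma\sqrt{2\ell})_+$ has mean at most $\sigma e^{-\ell}$. The pull counts sum to $\tau/2$ unless $C=0$, and mean rewards after an abort are nonnegative. Summing over copies and both runs, the regret of $\mathtt{Base}$ against a mean $r^*$ is at most
$$\tau(r^*-\mathbb EC)+2m\big(1+\beta+\sigma\sqrt{2\ell}\big)+\sigma M.\tag{1}$$

**The trials bound the level.** Fix a task, condition on the past and drop the subscript $n$. Let $r^*=r(a^*)$. For $c\in[0,1)$, put $z(c)=\mathbb P(C\le c)$, and let $\pi_a(c)$ be the probability that a stream of arm $a$ has score above $c$. By independence,
$$u(a)=\int_0^1z(c)\pi_a(c)\,dc.$$
The level is at least the score of every copy, so $z\le\exp(-m\sum_aq(a)\pi_a)$. Therefore $m\langle q,u\rangle\le\int z\log(1/z)$.

Let $\lambda=my\ge\ell$. The inequality $e^x\ge1+x$ gives $z\le e^{-s}+z(s+\log z)$ for every $s$. Take $s=\lambda\pi_{a^*}(c)$ and integrate:
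$$1-\mathbb EC\le\int_0^1e^{-\lambda\pi_{a^*}(c)}dc+m\big(y\,u(a^*)-\langle q,u\rangle\big).$$

By Fact A.1(i), $\pi_{a^*}(r^*-v)\ge1-e^{-2\beta v/\sigma^2}$ for $0<v\le r^*$. With $X\sim\mathrm{Poisson}(\lambda)$, the integral is thus at most
$$1-r^*+\int_0^1\mathbb Ee^{-2\beta vX/\sigma^2}dv\le1-r^*+e^{-\lambda}+\frac{\sigma^2}{2\beta}\,\mathbb E\Big[\frac1X;\,X\ge1\Big].$$
(If $\sigma=0$, scores equal means and the last term is absent.) Since $\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}$ for $j\geq1$, the last expectation is at most $1/\lambda+3/\lambda^2$. Hence
$$\tau(r^*-\mathbb EC)\le M+(1+3/\ell)\,\sigma\sqrt{M\tau}+\tau m\big(y\,u(a^*)-\langle q,u\rangle\big).\tag{2}$$

**Summing over tasks.** We have $m\le M(\ell+2)$, so $2m\beta\le(1+2/\ell)\sigma\sqrt{M\tau}$. Also $\ell^{3/2}=O(\sqrt\theta/\ell)$. Thus (1), (2) and Lemma 2.1 give the first term of Theorem 3.1, plus $\tau mK\ell\log K/p$. Trials add at most $p\tau N$. The choice of $p$ finishes the proof, using $R\le\tau N$ if $p=1$. ∎

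## C Proofs of Section 4

Say that a copy *holds* $v$ if $(Z_j+b_j)/j\ge v$ for all $j\ge1$ along its infinite reward stream. If some copy holds $v\le\bar c$, then no copy is pulled after its index falls below $v$. Given the identities of the copies, the streams of optimal and suboptimal copies are independent. We write $r^*$ for a task's optimal mean.

### C.1 Proof of Proposition 4.2

Fix a small $\varepsilon>0$. Run the index policy on one copy of each arm of $S^*$, with $\bar c=\infty$ and $b_j=\beta=\sigma^2\ell/(2(\Delta-\varepsilon))$. A fixed optimal arm fails to hold $r^*-\varepsilon$ with probability $o(1)$. It fails to hold $r^*-\Delta+\varepsilon$ with probability at most $1/\theta$. Splitting into the three resulting cases, Fact A.1(ii) bounds the regret by
$$M(\beta+1+\sigma)\Big(\frac\Delta{\Delta-\varepsilon}+\frac{o(1)}\varepsilon\Big)+M .$$
Let $\theta\to\infty$ and then $\varepsilon\to0$.

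For the lower bound, let $M\ge2$. In the null task, arm 1 has mean $1-\Delta$, arms $2,\dots,M$ have mean $1-2\Delta$, and the rest have mean zero. An alternative raises one of arms $2,\dots,M$ to mean 1. Let $R_0$ be a policy's regret on the null task and $R_1$ its average regret on the alternatives.

Apply the Bretagnolle–Huber inequality to the event that arm 1 receives at least $\tau/2$ pulls, and average using Jensen's inequality. This gives
$$R_0+R_1\ge\frac{\Delta\tau}4\exp\Big(-\frac{R_0}{\kappa_0(M-1)}\Big).$$
So either $R_0\ge(1-\varepsilon)\kappa_0(M-1)\ell$ or $R_1=\Omega(M\theta^\varepsilon)$. Draw tasks independently, using a uniform alternative with probability $\varepsilon$ and the null task otherwise. Again let $\theta\to\infty$ and then $\varepsilon\to0$. ∎

### C.2 Threshold tests

A *threshold test* has the form $\min\{j\ge1:Z_j+b_j<0\}$, with $b_j\in(-\infty,\infty]$. Conditioning a test on $T\ge1$ scales its cost and power equally, so we may assume $T\ge1$.

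**Lemma C.1.** *For every test $T\ge1$ of positive power, there is a threshold test $T'$ of equal power with $\mathbb E_{-g}T'\le\mathbb E_{-g}T$ for all $g>0$. Moreover, $\kappa$ is approached by threshold tests whose bonuses are rational and eventually zero.*

*Proof.* Choose the $b_j$ successively so that $\mathbb P_\Delta(T'>j)=\mathbb P_\Delta(T>j)$. We claim that, for all $j$ and $s$,
$$\mathbb P_\Delta(T'>j,\,Z_j\le s)\le\mathbb P_\Delta(T>j,\,Z_j\le s).$$
This follows by induction. Adding an independent step preserves the order. The two tests then remove equal mass, and $T'$ removes the lowest values. Since $d\mathbb P_{-g}/d\mathbb P_\Delta$ decreases in $Z_j$, we obtain $\mathbb P_{-g}(T'>j)\le\mathbb P_{-g}(T>j)$. Sum over $j$.

Now set $b_j=0$ for $j>j_0$. This lowers the power and raises the cost by at most $\sum_{j>j_0}\Phi(-\Delta\sqrt j/\sigma)$, which tends to zero. Finally, approximate the remaining bonuses from below by rationals. The cost does not increase and the power converges. ∎

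### C.3 Proof of Theorem 4.3

Fix $c'\in(\kappa,c)$ and a threshold test $T$ with $\operatorname{cost}(T)/\operatorname{pow}(T)<c'$ whose bonuses are rational and eventually zero. Let $\pi(\mu)=\mathbb P_\mu(T=\infty)$. Both $\pi(\mu)$ and $\mathbb E_\mu T$ are nondecreasing in $\mu$. Gaussian tail bounds show that $\pi$ is positive and continuous on $\mu>0$, and that $\mathbb E_\mu T$ is finite and continuous on $\mu<0$. We can therefore fix $\varepsilon\in(0,\Delta/4)$ with
$$\frac{\sup_{\Delta\le g\le1-\Delta+2\varepsilon}\,g\,\mathbb E_{\varepsilon-g}T}{(1-4\varepsilon)\,\pi(\Delta-\varepsilon)}<c'.\tag{3}$$
Put $x_1=(1-4\varepsilon)/M$ and $k=\ell/x_1$. In a given task, let $x$ be the mass that $q$ gives to optimal arms.

**The base algorithm.** Run the index policy for $\tau$ steps, with the bonuses of $T$, cap $\bar c=1-\Delta+\varepsilon$, and $m=\lceil k/\pi(\Delta-\varepsilon)\rceil$ copies. We claim that for large $\theta$ its regret is at most
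$$c'M\ell+2\tau e^{-kx}.\tag{4}$$

With probability at least $1-e^{-kx}$, some optimal copy holds $r^*-\Delta+\varepsilon$, a value that is at most $\bar c$. The complementary event contributes at most $\tau e^{-kx}$. On this event, each suboptimal copy receives at most $t_\varepsilon=\mathbb E_{-\varepsilon}T$ pulls in expectation. We bound the contribution of this event in three cases.

- *$x<x_1/2$.* The contribution is at most $mt_\varepsilon\le M\sqrt\theta\le\tau e^{-kx}$.
- *$x\ge x_1/2$ and $r^*\le\bar c+\varepsilon$.* With probability $1-o(1)$, an optimal copy holds $r^*-\varepsilon$. A copy with gap $g\le1-\Delta+2\varepsilon$ then costs at most $g\,\mathbb E_{\varepsilon-g}T$. The remaining event contributes $o(1)mt_\varepsilon$. By (3), the total is at most $c'M\ell$.
- *$x\ge x_1/2$ and $r^*>\bar c+\varepsilon$.* Each copy is optimal and holds $\bar c$ with probability at least $x\pi(\varepsilon)$. Copies drawn after the first such copy are never pulled. The contribution is at most $t_\varepsilon/(x\pi(\varepsilon))=O(M)$.

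This proves (4).

**The trial.** Pull $a$ for $\tau/2$ steps and let $\hat r$ be its empirical mean. Draw $\mathrm{Poisson}(k)$ copies from $q$. Pull each in turn until
$$Z_j-j(\hat r-\Delta/2)<-2\sigma^2\ell/\Delta.$$
Return 1 if all copies have stopped by the end of the task, and 0 otherwise.

For large $\theta$, we have $|\hat r-r(a)|\le\Delta/4$ with probability at least $1-1/\tau$. Consider this event.

Suppose first that $a$ is optimal. With probability $e^{-kx}$, no copy is optimal. All copies then have drift at most $-\Delta/4$, so their expected total time is $O(k\ell)=o(\tau)$ by Fact A.1(ii). Markov's inequality gives
$$y\,u(a^*)\ge(1-2\varepsilon)e^{-kx}/M.$$

For any $a$, a copy with mean at least $r(a)$ stops with probability at most $1/\theta$. Let $k'=k(1-1/\theta)$. Poisson thinning gives
$$u(a)\le\exp\big(-k'\,q\{a':r(a')\ge r(a)\}\big)+1/\tau.$$
Sum over arms in decreasing order of mean, comparing the suboptimal terms with an integral:
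$$\langle q,u\rangle\le xe^{-k'x}+\int_x^\infty e^{-k's}ds+\frac1\tau=\Big(x+\frac1{k'}\Big)e^{-k'x}+\frac1\tau .$$
For $x\le x_1$ and large $\theta$, the first term on the right is at most $(1-3\varepsilon)e^{-kx}/M$. It decreases in $x$, so for $x>x_1$ it is at most $1/\tau$. In that range $e^{-kx}/M\le1/\tau$ as well. Thus, for all $x$,
$$y\,u(a^*)-\langle q,u\rangle\ge\frac\varepsilon Me^{-kx}-\frac3\tau .$$

Combining this with Lemma 2.1 and (4),
$$R\le N\Big(c'M\ell+\frac{6M}\varepsilon\Big)+\frac{2\tau MK\log K}{\varepsilon^2p}+p\tau N .$$
Take $p=\min\{1,\sqrt{MK\log K/N}\}$, using $R\le\tau N$ if $p=1$. ∎

### C.4 Proof of Proposition 4.5

Let $L_j=e^{-2\Delta Z_j/\sigma^2}$ be the likelihood ratio of $\mathbb P_{-\Delta}$ to $\mathbb P_\Delta$. Put $H_j=\sup_{i\ge j}L_i$ and $\rho=\mathbb E_\Delta(1-H_1)_+$. Under $\mathbb P_\Delta$, we have $H_0\ge1$ and $H_j\to H_\infty=0$.

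Now $H_j-H_{j+1}=L_j(1-H_{j+1}/L_j)_+$. The second factor is independent of the past and has mean $\rho$. Hence every test satisfies
$$\rho\,\mathbb E_{-\Delta}T=\sum_{j\ge0}\mathbb E_\Delta\big[H_j-H_{j+1};\,T>j\big]=\mathbb E_\Delta[H_0-H_T]\ge\operatorname{pow}(T).\tag{5}$$
Equality holds for $T=\min\{j\ge1:Z_j\le0\}$, since then $H_T=H_0$ if $T<\infty$, and $H_0=1$ otherwise. For this test, the ladder-time identities (Siegmund, 1985, Chapter VIII) state that
$$\mathbb E_{-\Delta}T=e^{\sum_j\mathbb P_{-\Delta}(Z_j>0)/j},\qquad\operatorname{pow}(T)=e^{-\sum_j\mathbb P_\Delta(Z_j\le0)/j}.$$
So $\kappa_1=\Delta/\rho\le\kappa$. If $\Delta=1/2$, only $g=\Delta$ enters the cost, and equality holds.

Next, $H_0=\max\{1,H_1\}$, and $H_1/L_1$ is distributed as $H_0$. Since $1-s<-\log s$ on $(0,1)$,
$$\rho<\mathbb E_\Delta[\log H_0-\log H_1]=-\mathbb E_\Delta\log L_1=2\Delta^2/\sigma^2 .$$
This proves $\kappa_1>\kappa_0$. Also $\mathbb E_{-g}T\ge\mathbb P(T\ge1)\ge\operatorname{pow}(T)$, so $\kappa\ge1-\Delta$.

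Finally, by Fact A.1, the test with constant bonus $\beta$ has cost at most $\beta+1+\sigma$ and power at least $1-e^{-\beta/\kappa_0}\ge\beta/(\beta+\kappa_0)$. Take $\beta=\sqrt{\kappa_0(1+\sigma)}$. ∎

### C.5 Proof of Theorem 4.4

We begin with (a). Fix $0<c<c_1<c_2<c_3<\kappa$. For a distribution $F$, let $\mathbb P_F$ first draw $g\sim F$ and then a walk with drift $-g$. Let $\Lambda_j$ be the likelihood ratio of $\mathbb P_\Delta$ to $\mathbb P_F$ for the first $j$ steps.

**Lemma C.2.** *There are a finitely supported $F$ on $[\Delta,1-\Delta]$ and $\omega\ge1$ such that every bounded test satisfies*
$$\mathbb E_F[gT]\ge c_2\,\mathbb E_F\big[1-\min\{\Lambda_T,\omega\}\big].$$

*Proof.* Take a finite grid $\Gamma\subset[\Delta,1-\Delta]$ that meets $[gc_3/\kappa,\,g]$ for every $g\in[\Delta,1-\Delta]$. For threshold tests, $\mathbb E_{-g}T$ is nonincreasing in $g$. Hence
$$\max_{g\in\Gamma}g\,\mathbb E_{-g}T\ge c_3\operatorname{pow}(T).$$
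By Lemma C.1, this holds for all tests.

The finite vectors $(g\,\mathbb E_{-g}T-c_3\operatorname{pow}(T))_{g\in\Gamma}$ form a convex set, because tests can be mixed. This set misses the open negative orthant. Separation gives a distribution $F$ on $\Gamma$ with $\mathbb E_F[gT]\ge c_3\operatorname{pow}(T)$ for all tests of finite cost.

Fix a test $T^\circ$ of finite cost and power above $c_2/c_3$. Choose $\omega$ with $c_3\operatorname{pow}(T^\circ)-\operatorname{cost}(T^\circ)/\omega\ge c_2$. Given a bounded $T$, let $\mathcal H=\{\Lambda_T>\omega\}$. Extend $T$ by running $T^\circ$ on fresh samples when $\mathcal H$ occurs. Then
$$\mathbb E_F[gT]+\operatorname{cost}(T^\circ)\,\mathbb P_F(\mathcal H)\ge c_3\operatorname{pow}(T^\circ)\,\mathbb P_\Delta(\mathcal H).$$
Since $\mathbb P_F(\mathcal H)\le\mathbb P_\Delta(\mathcal H)/\omega$, we get $\mathbb E_F[gT]\ge c_2\mathbb P_\Delta(\mathcal H)$. Finally,
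$$\mathbb P_\Delta(\mathcal H)=1-\mathbb E_F[\Lambda_T;\mathcal H^c]\ge\mathbb E_F[1-\min\{\Lambda_T,\omega\}].\qquad∎$$

A *label cover* instance is a biregular bipartite graph on $(V,V')$ with a map $\phi_{vw}:\Sigma\to\Sigma'$ on each edge. A labeling $f$ satisfies the edge if $\phi_{vw}(f(v))=f(w)$. The *value* is the largest fraction of edges that can be satisfied. The instance is *$\delta$-smooth* if, for every $v$ and $s\ne s'$, at most a $\delta$ fraction of the neighbors $w$ have $\phi_{vw}(s)=\phi_{vw}(s')$.

**Fact C.3.** *Distinguishing value 1 from value at most $\delta$ is NP-hard in each of the following cases:*

*(i) $\delta>0$ is any constant and the instance is $\delta$-smooth, with constant alphabets (Khot, 2002);*

*(ii) $\delta=(\log n)^{-3}$, where $n$ bounds the sizes of the graph and the alphabets (Moshkovitz and Raz, 2010; Dinur and Steurer, 2014).*

**The tasks.** Put
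$$\gamma=\frac{1-c_1/c_2}3,\qquad D=\frac{2c_1}\Delta,\qquad h=2+\Big\lceil\frac{8\omega^2D}{\gamma^2}\Big\rceil .$$
Choose a large even constant $\theta$, and set $t=4hD\ell/\gamma$ and $\delta=\gamma/(4h^2t^2)$. Take an instance from Fact C.3(i). We may assume that the vertices of $V'$ have degree at least $1/\delta$, since otherwise the value exceeds $\delta$.

The arms are the pairs in $V\times\Sigma$ and one *safe* arm. Let $M=|V|+1\le(1+\gamma)|V|$ and $\tau=\theta M$.

In a *null task*, the safe arm has mean $1-\Delta$. Every other arm $a$ has mean $1-\Delta-g_a$, with independent $g_a\sim F$.

A *planted task* modifies a null task. Draw $e=(w,v_1,\dots,v_h)$, where $w\in V'$ is uniform and the $v_i$ are distinct uniform neighbors of $w$. Draw a uniform map $\chi:\Sigma'\to[h]$. Raise to 1 the means of the arms in
$$G=\{(v_i,s):\chi(\phi_{v_iw}(s))=i\}.$$

Define a policy's *shortfall* against the mean $1-\Delta$ in null tasks and against the mean 1 in planted tasks. Denote the expected shortfalls by $R_0$ and $R_1$.

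**Value one.** Let $f$ satisfy all edges. Then $G$ contains $(v_i,f(v_i))$ for $i=\chi(f(w))$. So the safe arm and the arms $(v,f(v))$ include an optimal arm of every task. Assumption 4.1 holds, and shortfall equals regret.

**Value at most $\delta$.** We show that every single-task policy with $R_0<c_1M\ell$ has
$$R_1\ge\tfrac18\Delta\gamma M\theta^{\gamma/2}.\tag{6}$$

Run the policy on a null task and draw $e$ independently. Let $T_a$ be the number of pulls of a non-safe arm $a$. This is a bounded test on its rewards shifted by $1-\Delta$, with the other arms serving as randomization. Let $\lambda_a=\min\{\Lambda_{T_a},\omega\}$, computed from these rewards. Put $\mathcal A=\{v_1,\dots,v_h\}\times\Sigma$ and
$$T_e=\sum_{a\in\mathcal A}T_a,\qquad Y=\frac1h\sum_{a\in\mathcal A}(1-\lambda_a).$$
Each non-safe arm lies in $\mathcal A$ with probability $h/|V|$. By Lemma C.2 and $g_a\ge\Delta$,
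$$\mathbb EY\le\frac{R_0}{c_2|V|}\le(1-2\gamma)\ell,\qquad\mathbb ET_e\le hD\ell .$$

Given $e$, the statistic $Y$ evolves during the task as a submartingale started at zero, because each likelihood ratio is a martingale. It moves only when an arm of $\mathcal A$ is pulled, and then by at most $\omega/h$. Its martingale part therefore has second moment at most $\omega^2\mathbb ET_e/h^2$. Thus $\mathbb E(-Y)_+\le\omega\sqrt{D\ell/h}=o(\ell)$. For large $\theta$, Markov's inequality applied to $Y_+$ gives
$$\mathbb P\big(Y\le(1-\gamma)\ell\big)\ge\gamma .$$

Two pulled arms $(v_i,s)\ne(v_j,s')$ *collide* if $\phi_{v_iw}(s)=\phi_{v_jw}(s')$. Each of the following events has probability at most $\gamma/4$.

1. *$T_e>t$.* This follows from Markov's inequality.
2. *The safe arm gets fewer than $\tau/2$ pulls.* The probability is at most $2R_0/(\Delta\tau)=o(1)$.
3. *$T_e\le t$ and there is a collision.* Condition on the transcript, which fixes the pulled labels at every vertex. By smoothness, collisions with $i=j$ have probability at most $t^2\delta$ for each $i$.

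   For $i\ne j$, give every vertex having between 1 and $t$ pulled labels a uniformly random one of them, and label the others arbitrarily. Under any labeling of $V$, the projections from two independent neighbors of $w$ agree with probability at most $\delta$. Indeed, we could label $w$ by the projection from a random neighbor. Requiring distinct neighbors only lowers this probability. So collisions between $v_i$ and $v_j$ also have probability at most $t^2\delta$. The total is at most $h^2t^2\delta=\gamma/4$.

Hence, with probability at least $\gamma/4$, we have $Y\le(1-\gamma)\ell$ and none of these events occurs. Fix such a transcript and such an $e$, and draw $\chi$. The pulled arms of $\mathcal A$ belong to $G$ independently, each with probability $1/h$.

Given $G$, the likelihood ratio of the planted transcript to the null transcript is the product of the ratios of the arms in $G$. Its average over $\chi$ is therefore at least
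$$\prod_{a\in\mathcal A}\Big(1-\frac{1-\lambda_a}h\Big)\ge\exp\Big(-Y-\frac{\omega^2t}{h^2}\Big)\ge\theta^{-1+\gamma/2}.$$
Here we used $\log(1-s)\ge-s-s^2$ for $s\le1/2$. So in a planted task, the safe arm gets at least $\tau/2$ pulls with probability at least $\frac\gamma4\theta^{-1+\gamma/2}$. Each such pull costs $\Delta$, which proves (6).

**The reduction.** Choose $\zeta>0$ with $(1-\zeta)c_1>c$. Give the learner independent tasks, planted with probability $\zeta$ and null otherwise.

If the value is at most $\delta$, then (6) shows that, for large $\theta$, the expected shortfall per task is at least $(1-\zeta)c_1M\ell$. This holds whatever is revealed about earlier tasks. If the value is one and the learner attains $c$, the expected shortfall per task is at most $cM\ell+1$ for some polynomial $N$.

The simulator knows all the means, so it can compute the shortfall. Polynomially many repetitions distinguish the two cases, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. This proves (a).

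**Part (b).** Take $c<c_1<c_2<c_3=\kappa_1$. By (5), Lemma C.2 holds with $F$ the point mass at $\Delta$. All non-safe arms now have the same null mean.

Given $e$, merge the arms $(v_i,s)$ that share both $i$ and $\phi_{v_iw}(s)$ into a class. Each class lies inside or outside $G$, and its successive rewards form a single i.i.d. stream. The proof above applies with classes in place of arms. Distinct classes at one vertex cannot collide, so smoothness is unnecessary.

Use Fact C.3(ii) and take $\tau=2K^d$. Then $\theta\to\infty$ and $\ell=O(\log n)$, so the required bound $\delta\le\gamma/(4h^2t^2)=\Theta(\ell^{-2})$ holds for large $n$. ∎

**The noiseless case (Remark 4.6).** Use the proof of (a) with $g_a=1-\Delta$, $\omega=1$ and $\lambda_a=\mathbf 1\{T_a=0\}$. The inequality of Lemma C.2 is then immediate with $c_2=1-\Delta$. The likelihood calculation remains valid because the null and planted transcripts agree until an arm of $G$ is pulled. ∎
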